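\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{construction}{Construction}
\newtheorem{claim}{Claim}

\newcommand{\decprob}[4]{%
  \begin{center}\begin{minipage}{0.9\linewidth}
  \textsc{#1} (parameter: #2)\\
  \textbf{Input:} #3\\
  \textbf{Question:} #4
  \end{minipage}\end{center}}
\newcommand{\CC}{\textsc{CC-Multi-Winner}}
\newcommand{\MON}{\textsc{Monroe-Multi-Winner}}
\newcommand{\CSP}{\textsc{2-CSP}}
\newcommand{\SES}{\textsc{Smallest Edge Subgraph}}
\newcommand{\MU}{\textsc{Minimum Union}}
\newcommand{\HS}{\textsc{Hall Set}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\score}{\mathsf{sc}}
\newcommand{\F}{\mathbb{F}}
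\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\seq}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Multi-Winner Election with Small Misrepresentation\\ Is Equivalent to Sparse Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the \emph{Chamberlin-Courant} (CC) rule and the \emph{Monroe} rule, one can decide in $N^{O(\beta)}$ time whether the sum of Borda misrepresentations can be kept at most~$\beta$, where $N$ is the input size. Both problems are W[1]-hard for~$\beta$ [Chen and Roy, 2022]. We ask how fast the exponent has to grow with~$\beta$.
We show that both problems are equivalent to binary constraint satisfaction parameterized by the number of constraints, under deterministic fixed-parameter reductions that increase the parameter by at most a constant factor. The equivalence needs no complexity assumption. It implies that, assuming the Exponential Time Hypothesis, neither problem can be solved in $f(\beta)\cdot N^{o(\beta/\log\beta)}$ time for any computable~$f$. The earlier reductions exclude only the exponents $o(\beta^{1/3})$ and $o(\beta^{1/4})$, respectively. Our lower bound also holds for \SES{} and \HS{}, parameterized by the solution size.
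\end{abstract}

\section{Introduction}

A \emph{preference profile} consists of a set~$C$ of $m$ alternatives, a set~$V$ of $n$ voters, and a linear order on~$C$ for each voter. The \emph{rank}~$\rk_v(c)$ counts the alternatives that voter~$v$ prefers to~$c$, so her top choice has rank zero. An \emph{assignment} is a map~$\omega\colon V\to C$. Its \emph{winners} are the members of~$\omega(V)$, and its \emph{sum of misrepresentations} is $\rho(\omega)=\sum_{v\in V}\rk_v(\omega(v))$.
Given a profile and integers $k$ and~$\beta$, the \CC{} problem~\cite{CC83} asks for an assignment with exactly $k$ winners and $\rho(\omega)\le\beta$. The \MON{} problem~\cite{Mon95} requires in addition that every winner represents $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ voters. Throughout, $N$ is the input size and $f$ stands for a computable function.

At most $\beta$ voters can miss their top choice, so both problems are solvable in $N^{O(\beta)}$ time~\cite{BSU13}. Chen and Roy~\cite{CR22} proved that both are W[1]-hard for~$\beta$. Their reductions encode a clique of size~$h$ with $\beta=\Theta(h^3)$ for CC and with $\beta=\Theta(h^4)$ for Monroe. This leaves room for running times such as $f(\beta)\cdot N^{O(\sqrt\beta)}$. Some loss is built into their approach: it pays for every edge of the clique, and so it cannot get below $\beta=\Theta(h^2)$. What, then, is the right exponent?

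We identify it, up to constant factors, with the exponent of \CSP{}, that is, of binary constraint satisfaction parameterized by the number of constraints. A \emph{linear reduction} takes an instance with parameter~$\kappa\ge1$ and computes, deterministically and in $f(\kappa)\cdot N^{O(1)}$ time, a list of instances with parameter~$O(\kappa)$. The input must be a yes-instance if and only if some instance on the list is. Two problems are \emph{linearly equivalent} if each has a linear reduction to the other. The auxiliary problems named below are defined in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:cc}
\CC{} parameterized by~$\beta$ is linearly equivalent to \CSP{} and to \SES{}. This remains true if every alternative is the top choice of at most two voters.
\end{theorem}

\begin{theorem}\label{thm:monroe}
\MON{} parameterized by~$\beta$ is linearly equivalent to \CSP{}. This remains true if $n=3k$.
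\end{theorem}

Let $g\ge 1$ be computable and nondecreasing. If one of these four problems can be solved in $f(\kappa)\cdot N^{g(\kappa)}$ time, then all four can be solved in $f'(\kappa)\cdot N^{O(g(O(\kappa)))}$ time for a computable~$f'$. Thus algorithms and lower bounds for \CSP{} carry over to both rules, whichever hypothesis a lower bound rests on. In particular, Marx~\cite{Marx10} (see also \cite[Theorem~1.4]{KMPS23}) showed that an $f(h)\cdot N^{o(h/\log h)}$-time algorithm for \CSP{} with $h$ constraints would refute the Exponential Time Hypothesis (ETH). This gives the following bound, which is within a logarithmic factor of the exponent of brute force.

\begin{corollary}\label{cor:eth}
Assuming ETH, neither \CC{} nor \MON{} can be solved in $f(\beta)\cdot N^{o(\beta/\log\beta)}$ time. The same holds for \SES{} and \HS{} with their respective parameters in place of~$\beta$.
\end{corollary}

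Most of our work goes into Theorem~\ref{thm:cc}. The constants in its proof are very large, and we make no attempt to optimize them.

\section{Related Works}

The NP-hardness of the two rules goes back to Procaccia et al.~\cite{PRZ08} and to Lu and Boutilier~\cite{LB11}. Betzler et al.~\cite{BSU13} studied the parameters $n$, $m$, $k$, and~$\beta$, and showed fixed-parameter tractability for $k+\beta$. Sornat et al.~\cite{SVX22} gave near-tight running times for CC on single-peaked and nearly single-peaked profiles. For~$\beta$ alone, we know of no published lower bound on the exponent beyond those that follow from~\cite{CR22}. Our last step for CC reuses the idea of that reduction: edges are top choices, their endpoints are second choices, and blocker alternatives come next.

Reducing from sparse \CSP{} is the usual way to avoid the quadratic loss of reductions from \textsc{Clique}; see~\cite{KMPS23} for many examples. Such a reduction has to force a solution to pick one object for each constraint. The Monroe rule can enforce this through its quota. We see no such mechanism in CC, in \HS{}~\cite{GKOSS12}, or in \MU{}~\cite{CDM17}, where a solution may take all its objects from one dense spot of the instance. Lin~\cite{Lin18} and Bukh et al.~\cite{BKN21} overcame similar obstacles for \textsc{Biclique} and \textsc{Set Intersection} with algebraic constructions. Our setting differs in that every incidence is charged to~$\beta$, so that we can afford only constantly many incidences per constraint.

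Our construction draws on several known ideas. It is a Tanner code~\cite{Tan81} on the high-dimensional expanders of Kaufman and Oppenheim~\cite{KO18}; linear codes on such complexes were studied by Dinur et al.~\cite{DLZ23}. Grouping symbols to amplify distance is due to Alon et al.~\cite{ABNNR92}. Excluding small configurations by counting dimensions is familiar from generic curves~\cite{CHKP02} and from the random algebraic method~\cite{Bukh15}. Lemma~\ref{lem:mix} is a form of the known bounds for swap walks~\cite{AJT19,DD19}.

\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$. In a preference order, $\seq{B}$ lists the set~$B$ in some fixed order and ``$\cdots$'' lists all alternatives not yet named. We use four auxiliary problems.

\decprob{2-CSP}{$h$}{Variables and $h$ constraints, each consisting of two distinct variables and a list of allowed pairs of values.}{Can the variables be given values that are allowed by every constraint?}
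\decprob{Minimum Union}{$t$}{A family of sets and integers $t$ and $u$.}{Are there $t$ members of the family whose union has at most $u$ elements?}
\decprob{Smallest Edge Subgraph}{$t$}{A graph and integers $t$ and $u$.}{Are there $t$ edges with at most $u$ endpoints in total?}
\decprob{Hall Set}{$t$}{A bipartite graph and an integer $t$.}{Is there a set $X$ of at most $t$ left vertices with fewer than $|X|$ neighbors?}

For \CSP{} we assume that every variable occurs in a constraint and that no list is empty. One direction of both theorems is common to the two rules, so we treat it first.

\begin{lemma}\label{lem:upper}
\CC{} and \MON{} have linear reductions to \CSP{}.
\end{lemma}
\begin{proof}
Let $\score(c)$ be the number of voters with top choice~$c$. Call a number \emph{legal} if an alternative may represent that many voters. Under CC every number is legal, and under Monroe the legal numbers are $0$, $\lfloor n/k\rfloor$, and $\lceil n/k\rceil$.
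A solution arises from the assignment of all voters to their top choices by moving $p\le\beta$ voters $v_1,\dots,v_p$. We check $p=0$ directly. Otherwise, let $c_1,\dots,c_{p'}$, with $p'\le 2p$, be the alternatives that lose or gain a voter. The \emph{type} of the solution records
\begin{enumerate}[(i)]
\item $p$, $p'$, and maps $\sigma,\sigma'\colon[p]\to[p']$ such that $v_i$ moves from $c_{\sigma(i)}$ to $c_{\sigma'(i)}$;
\item the ranks $\rk_{v_i}(c_{\sigma'(i)})$, which are positive and sum to at most~$\beta$;
\item for each $j\in[p']$, whether $\score(c_j)$ is positive, whether it is legal, and whether the final load $\score(c_j)-|\sigma^{-1}(j)|+|\sigma'^{-1}(j)|$ is positive.
\end{enumerate}
There are $f(\beta)$ types. The type determines the number of winners and the number of untouched alternatives with illegal score. We keep the types for which these numbers are $k$ and $0$.

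By color coding~\cite{AYZ95}, we compute in $f(\beta)\cdot N^{O(1)}$ time a family of pairs of colorings $V\to[p]$ and $C\to[p']$. For any distinct $v_1,\dots,v_p$ and distinct $c_1,\dots,c_{p'}$, some pair in the family gives each $v_i$ color~$i$ and each $c_j$ color~$j$. For each type and each pair we output the following instance. Variable $M_i$ ranges over the pairs $(v,c)$ where $v$ has color~$i$ and $\rk_v(c)$ is the $i$th recorded rank. Variable $A_j$ ranges over the alternatives of color~$j$ that agree with~(iii) and have a legal final load. For $M_i=(v,c)$, two constraints require that $A_{\sigma(i)}$ is the top choice of~$v$ and that $A_{\sigma'(i)}=c$. There are at most $2\beta$ constraints, and the satisfying assignments are exactly the solutions with this type and these colors.
\end{proof}

We now outline the converse for CC. Its core is a reduction from \CSP{} to \MU{} with sets of constant size. We place the constraints on $t=O(h)$ \emph{sites} of an expander. Each set describes a local \emph{view} of a codeword from one site, and it has one element for each incident edge, counted with multiplicity. If we take one view per site, all from the same codeword, then each of these elements is used twice. We design the code so that different views from the \emph{same} site share few elements. By expansion, choosing several views at some sites and none at others then enlarges the union. The difficulty is that the code must still be able to carry an arbitrary value at every site.

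\subsection{Expanding complexes}

A \emph{complex} consists of a set~$[t]$ of \emph{sites} and a multiset of $r$-element subsets of~$[t]$, called \emph{cells}, such that every site lies in exactly $\Delta$ cells. Let $(i_1,\dots,i_r)$ be a uniformly random cell in uniformly random order. Random variables $X$ and $Y$ have \emph{correlation at most~$\gamma$} if
$|\Cov(\varphi(X),\psi(Y))|\le\gamma\sqrt{\Var\varphi(X)\Var\psi(Y)}$
for all real functions $\varphi$ and~$\psi$. The complex is \emph{$\lambda$-expanding} if, for every $0\le s\le r-2$ and conditioned on any values of $i_1,\dots,i_s$, the sites $i_{s+1}$ and $i_{s+2}$ have correlation at most~$\lambda$.

\begin{proposition}[Kaufman and Oppenheim~\cite{KO18}]\label{prop:ko}
For all $r\ge2$ and $\lambda>0$ there are constants $\Delta$ and $c_0$ such that, given $h\ge1$, one can compute a $\lambda$-expanding complex with cell size~$r$, degree~$\Delta$, and $h\le t\le c_0h$ sites.
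\end{proposition}

We indicate how to read this form off the exposition in~\cite[Section~4 and Theorem~5.7]{HS19}. Fix $M\ge 3$ and a prime $p>(M-2)^2$. For each $e\ge M$, the construction gives a coset complex of a group~$G_e$ of $M\times M$ matrices over $\F_p[z]/(z^e)$. Its top faces have $M$ vertices. Every vertex lies in the same number of top faces, independent of~$e$, and the number of vertices is proportional to~$|G_e|$. We have $|G_e|\ge p^e$, and reduction modulo~$z^e$ shows $|G_{e+1}|\le p^{M^2}|G_e|$. In every link, the normalized adjacency operator has second eigenvalue at most $1/(\sqrt p-M+2)$. In the link of $s$ vertices, its eigenvalues are also at least $-1/(M-s-1)$; to see this, expand the nonnegative square of the sum of a function over the other $M-s$ vertices of a random top face. It remains to take $M$ and then $p$ large, and to let the cells be all $r$-subsets of all top faces, with multiplicity.

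\begin{lemma}\label{lem:mix}
In a $\lambda$-expanding complex, let $A,B,B_0\subseteq[r]$ be disjoint. Conditioned on any values of $(i_s)_{s\in B_0}$, the tuples $i_A=(i_s)_{s\in A}$ and $i_B=(i_s)_{s\in B}$ have correlation at most $\lambda\sqrt{|A||B|}$.
\end{lemma}
\begin{proof}
Suppose that, under every conditioning on other positions, $i_A$ has correlation at most~$\gamma$ with any single position outside~$A$. Let $\varphi$ be a function of~$i_A$, and reveal the positions of~$B$ one at a time. The conditional expectations of~$\varphi$ form a martingale. Given the past, each increment has variance at most $\gamma^2$ times the conditional variance of~$\varphi$. Hence $\Var\Ex[\varphi\mid i_B]\le|B|\gamma^2\Var\varphi$, and $i_A$ and $i_B$ have correlation at most $\gamma\sqrt{|B|}$.

For $|A|=1$ the supposition holds with $\gamma=\lambda$. Since correlation is symmetric, the conclusion for this case shows that the supposition holds for every~$A$ with $\gamma=\lambda\sqrt{|A|}$.
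\end{proof}

We now fix our constants. Put $\varepsilon\coloneqq1/256$ and, for an integer~$r$,
\[
\delta\coloneqq\frac1{5r},\quad K\coloneqq20r,\quad b\coloneqq\Big\lceil\frac{\log_2(2K)}{\varepsilon}\Big\rceil,\quad R\coloneqq\Big\lfloor\frac{r-1}{b}\Big\rfloor,\quad \lambda\coloneqq r^{-4},\quad\eta\coloneqq r\lambda .
\]
As $R$ grows like $r/\log r$, we can fix $r\ge34$ such that
\begin{equation}\label{eq:const}
(1-\varepsilon)^R+R\eta<\delta/2\qquad\text{and}\qquad\eta\,(1+\sqrt K)\le\varepsilon .
\end{equation}
From now on, the complex is one given by Proposition~\ref{prop:ko} for these $r$ and~$\lambda$. For sites $i\ne j$, let $w_{ij}$ be the number of cells containing both. Then $d\coloneqq\sum_{j\neq i}w_{ij}=(r-1)\Delta$ is a constant greater than~$32$. Let $X\subseteq[t]$ with $\mu\coloneqq|X|/t\le1/2$. We have $\Pr[i_1=i,\,i_2=j]=w_{ij}/(dt)$ and $\Pr[i_1\in X,\,i_2\notin X]\ge(1-\lambda)\mu(1-\mu)\ge\mu/4$. Therefore
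\begin{equation}\label{eq:cheeger}
\sum_{i\in X,\;j\notin X}w_{ij}\ \ge\ d|X|/4 .
\end{equation}

\subsection{Admissible views}

We use the following bound on character sums.

\begin{proposition}[Deligne {\cite[Th\'eor\`eme~8.4]{Del74}}]\label{prop:del}
Let $q$ be a prime and $\chi$ a nontrivial additive character of~$\F_q$. Let $P$ be a polynomial over $\F_q$ in $s$ variables whose degree~$t$ is not divisible by~$q$ and whose homogeneous part of degree~$t$ defines a smooth projective hypersurface. Then $\big|\sum_{x\in\F_q^s}\chi(P(x))\big|\le(t-1)^sq^{s/2}$.
\end{proposition}

\begin{construction}\label{con:views}
Let $q>5r\Delta$ be a prime. Each cell~$\tau$ has $5r$ \emph{coordinates} $(\tau,i,\ell)$, where $i\in\tau$ and $\ell\in[5]$. A \emph{labeling} gives a value in~$\F_q$ to every coordinate. A \emph{view} at site~$i$ gives values to the $5r\Delta$ coordinates of the cells containing~$i$. We write $x_\tau$ for the restriction of a view~$x$ to the cell~$\tau$. For each site~$i$ we fix a cell $\tau_i\ni i$, and we call the value at $(\tau_i,i,5)$ the \emph{payload} of~$i$.

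A view $x$ at~$i$ is \emph{admissible} if it satisfies two groups of equations.
\begin{itemize}
\item[--] The $\Delta$ coordinates $(\tau,i,4)$ with $\tau\ni i$ are the \emph{pivots} of~$i$. Let $x^{\mathrm{piv}}$ be their values and $x^{\mathrm{rest}}$ the remaining values of~$x$. We require
\begin{equation}\label{eq:lin}
x^{\mathrm{piv}}=\theta Hx^{\mathrm{rest}},
\end{equation}
where $H$ is a fixed $\Delta\times(5r-1)\Delta$ Cauchy matrix over $\F_q$ and $\theta\in\F_q\setminus\{0\}$.
\item[--] Number the coordinates of the view so that, if $\tau$ is the $j$th cell containing~$i$, then $(\tau,i,1)$, $(\tau,i,2)$, $(\tau,i,3)$ get the numbers $3j-2$, $3j-1$, $3j$. We require
\begin{equation}\label{eq:nonlin}
x_{3j-2}^{\,t}+x_{3j-1}^{\,t}+x_{3j}^{\,t}+P_j(x)=0\qquad\text{for all }j\in[\Delta],
\end{equation}
where $P_1,\dots,P_\Delta$ are integer polynomials of total degree less than~$t$.
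\end{itemize}
Let $L_i$ be the set of admissible views at~$i$. The scalar $\theta$ and the polynomials $P_j$ are chosen in the next lemma.
\end{construction}

\begin{lemma}\label{lem:views}
There is a computable function $q_0$ such that, for every prime $q\ge q_0(t)$, we can choose $\theta,P_1,\dots,P_\Delta$ and list all the sets $L_i$ in $f(t)\cdot q^{O(1)}$ time, so that the following hold.
\begin{enumerate}[(L1)]
\item Distinct $x,x'\in L_i$ satisfy $x_\tau\ne x'_\tau$ for at least $\delta\Delta$ cells $\tau\ni i$.
\item Every $S\subseteq L_i$ with $|S|\le t$ satisfies $\sum_{\tau\ni i}|\{x_\tau\mid x\in S\}|\ge\delta\Delta|S|$.
\item For every choice of the $t$ payloads, there is a labeling with these payloads whose view at every site is admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Property (L1).} Every square submatrix of a Cauchy matrix is invertible. So if $x^{\mathrm{rest}}$ has $s\ge1$ nonzero entries, then $Hx^{\mathrm{rest}}$ has at most $s-1$ zero entries. Hence a nonzero solution of~\eqref{eq:lin} has more than $\Delta$ nonzero coordinates. These meet at least $\Delta/(5r)=\delta\Delta$ cells. Apply this to $x-x'$.

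\medskip\noindent
\emph{Property (L2).} We choose the $P_j$ so that any $s\le t$ distinct solutions of~\eqref{eq:nonlin} take at least $\Delta s$ values, where we count the distinct values in each coordinate and sum over the coordinates. This suffices because a cell has $5r$ coordinates.

Let $W$ be the number of monomials of degree less than~$t$ in $5r\Delta$ variables, so that the $P_j$ have $\Delta W$ coefficients in total. A \emph{pattern} consists of a number $s\le t$, a set of $s$ such monomials, and one partition of~$[s]$ for each coordinate, with fewer than $\Delta s$ blocks in total. Introducing one indeterminate per block defines $s$ formal points. Let $J$ be the determinant of the $s\times s$ matrix that evaluates the chosen monomials at these points. We discard the pattern if $J$ is the zero polynomial.

At the $s$ formal points, \eqref{eq:nonlin} gives $\Delta s$ linear equations in the coefficients. By Cramer's rule, they express the $\Delta s$ coefficients of the chosen monomials as integer polynomials in the block indeterminates, the other $\Delta W-\Delta s$ coefficients, and $1/J$. All $\Delta W$ coefficients are thus rational functions of fewer than $\Delta W$ indeterminates. Hence they satisfy a nonzero integer polynomial relation~$A$, which we find by exhaustive search. There are finitely many patterns, so we can also find an integer coefficient vector~$g$ with $A(g)\ne0$ for every pattern. We let $g$ define the $P_j$ and require $q>|A(g)|$ for every pattern. All of this depends only on~$t$.

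Suppose that $s\le t$ distinct solutions over $\F_q$ take fewer than $\Delta s$ values. Every function on these points is interpolated by a polynomial of degree at most $s-1<t$. So some $s$ monomials have an invertible evaluation matrix. Together with the partitions given by equal values, they form a pattern whose $J$ is nonzero at the given values. The identity defining~$A$ involves no denominators other than powers of~$J$, so we may specialize it modulo~$q$. We obtain $A(g)\equiv0\pmod q$, a contradiction.

\medskip\noindent
\emph{Property (L3).} Let $Y$ be the vector of all $t\Delta$ pivots of a labeling, and let $Z$ be the vector of its other coordinates. Over all sites, \eqref{eq:lin} reads $Y=\theta H_1Y+\theta H_2Z$ for matrices $H_1,H_2$ that do not depend on~$\theta$. The polynomial $\det(\mathrm{Id}-\theta H_1)$ in~$\theta$ has constant term~$1$ and degree at most~$t\Delta$. For $q>t\Delta+1$ we can therefore choose $\theta\ne0$ that is not a root. Then \eqref{eq:lin} holds exactly when $Y$ is a certain linear function of~$Z$.

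Fix all coordinates $(\tau,i,5)$ so that the payloads are as required, and substitute this function for~$Y$. Over all sites, \eqref{eq:nonlin} becomes a system $E_1=\dots=E_{t\Delta}=0$ in the remaining $3t\Delta$ coordinates. Each $E_j$ is the sum of the $t$th powers of three variables and of terms of lower degree, and the triples of different equations are disjoint. For uniformly random values of the variables,
\[
\Pr[E_1=\dots=E_{t\Delta}=0]=q^{-t\Delta}\sum_{\xi\in\F_q^{t\Delta}}\Ex\,\chi\Big(\sum_j\xi_jE_j\Big).
\]
The term $\xi=0$ equals~$1$. Let $\xi$ have $s\ge1$ nonzero entries, and condition on all variables outside the corresponding $s$ triples. What remains has a diagonal leading form of degree~$t$ in $3s$ variables, with no zero coefficient. This form is smooth because $q>t$. By Proposition~\ref{prop:del}, the term of~$\xi$ has absolute value at most $(t^3q^{-3/2})^s$. Fewer than $q^s$ vectors have a given support of size~$s$. So the terms with $\xi\ne0$ contribute at most $(1+t^3q^{-1/2})^{t\Delta}-1$ in absolute value. This is less than~$1$ once $q$ exceeds a computable function of~$t$, and then the system has a solution.

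\medskip
Finally, we list $L_i$ by testing all $q^{5r\Delta}$ views. The exponent $5r\Delta$ is a constant.
\end{proof}

\section{Proof for Theorem~\ref{thm:cc}}

By Lemma~\ref{lem:upper}, it suffices to give linear reductions from \CSP{} to \MU{} with sets of constant size, from there to \SES{}, and from there to \CC{}. We begin with the property of Construction~\ref{con:views} on which the first reduction rests.

\subsection{Views from one site rarely overlap}

For a view $x$ at~$i$ and a site $j\ne i$, let $x|_{ij}$ be the restriction of~$x$ to the cells containing both $i$ and~$j$. For a set $S$ of such views, let $S|_{ij}\coloneqq\{x|_{ij}\mid x\in S\}$. Property~(L2) only says that a typical cell retains a $\delta$~fraction of~$S$. We show that a typical neighbor retains most of it.

\begin{lemma}\label{lem:lossless}
Every nonempty $S\subseteq L_i$ with $|S|\le t$ satisfies
\[
\sum_{j\ne i}w_{ij}\,\big(|S|-\big|S|_{ij}\big|\big)\ \le\ \frac{d}{16}\,(|S|-1).
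\]
\end{lemma}
\begin{proof}
Write $x\approx_jx'$ if $x|_{ij}=x'|_{ij}$. Let $\pi_j$ be a permutation of~$S$ that permutes each class of~$\approx_j$ cyclically. Let $\tau$ be a uniformly random cell containing~$i$, and let $j_1,\dots,j_{r-1}$ be its other sites in random order. Each $j_s$ equals $j$ with probability $w_{ij}/d$.

It suffices to find $x\in S$ with $\Pr[\pi_{j_1}(x)\ne x]\le1/16$. Indeed, deleting such an~$x$ lowers the left-hand side by at most $d/16$, and the left-hand side is zero when $|S|=1$. Suppose, to the contrary, that
\begin{equation}\label{eq:contra}
\Pr[\pi_{j_1}(x)\ne x]>1/16\qquad\text{for all }x\in S.
\end{equation}
Let $Q_s(x)$ be the class of~$x$ in the equivalence relation on~$S$ generated by $\approx_{j_1},\dots,\approx_{j_s}$, with $Q_0(x)=\{x\}$. All members of $Q_{r-1}(x)$ agree on~$\tau$. By Lemma~\ref{lem:mix}, events $\mathcal A$ and $\mathcal B$ that depend on disjoint subsets of $j_1,\dots,j_{r-1}$ satisfy
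\begin{equation}\label{eq:mix}
\big|\Pr[\mathcal A\cap\mathcal B]-\Pr[\mathcal A]\Pr[\mathcal B]\big|\le\eta\sqrt{\Pr[\mathcal A]\Pr[\mathcal B]}.
\end{equation}

\begin{claim}\label{cl:boost}
Consider a property of subsets of $S$ that is preserved under taking supersets. If $Q_b(x)$ has it with probability at least~$\varepsilon$, then $Q_{r-1}(x)$ has it with probability greater than $1-\delta/2$.
\end{claim}
\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Take $R$ disjoint batches of $b$ positions from $[r-1]$. The class of~$x$ generated by one batch is distributed as $Q_b(x)$ and is contained in $Q_{r-1}(x)$. Applying~\eqref{eq:mix} to one batch after another, all $R$ classes lack the property with probability at most $(1-\varepsilon)^R+R\eta$. This is less than $\delta/2$ by~\eqref{eq:const}.
\end{proof}

By (L1), distinct $x,x'\in S$ disagree on~$\tau$ with probability at least~$\delta$. Hence Claim~\ref{cl:boost} gives
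\begin{equation}\label{eq:pair}
\Pr[x'\in Q_s(x)]<\varepsilon\qquad\text{for all }x'\ne x\text{ and }s\le b.
\end{equation}
Let $p_s$ be the average of $\Pr[|Q_s(x)|\le K]$ over $x\in S$. It is nonincreasing in~$s$.

\begin{claim}\label{cl:grow}
$p_b\le3/16$.
\end{claim}
\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}
Let $\Phi_s$ be the average of $\Ex\log_2\min(|Q_s(x)|,2K)$ over $x\in S$. Then $\Phi_0=0$ and $\Phi_b\le\log_2(2K)\le\varepsilon b$. Fix $s<b$ and write $\pi=\pi_{j_{s+1}}$.

Consider a class $Q$ at step~$s$ with $|Q|\le K$, and let $\alpha$ be the fraction of its members that $\pi$ maps outside~$Q$. At step $s+1$, the class containing~$Q$ contains $Q\cup\pi(Q)$, which has size $(1+\alpha)|Q|\le2K$. So the truncated logarithm grows by at least $\log_2(1+\alpha)\ge\alpha$ for each member of~$Q$. For members of larger classes it does not decrease. Thus
\begin{equation}\label{eq:pot}
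\Phi_{s+1}-\Phi_s\ \ge\ \frac1{|S|}\sum_{x\in S}\Pr\big[|Q_s(x)|\le K\text{ and }\pi(x)\notin Q_s(x)\big].
\end{equation}
Fix $x$, and let $\mathcal A$ be the event $|Q_s(x)|\le K$. By \eqref{eq:contra} and~\eqref{eq:mix},
\[
\Pr[\mathcal A,\ \pi(x)\ne x]\ge\Pr[\mathcal A]/16-\eta .
\]
For $x'\ne x$, put $\alpha_{x'}\coloneqq\Pr[\mathcal A,\ x'\in Q_s(x)]$ and $\gamma_{x'}\coloneqq\Pr[\pi(x)=x']$. We have $\sum\alpha_{x'}\le K$ and $\sum\gamma_{x'}\le1$, and $\alpha_{x'}<\varepsilon$ by~\eqref{eq:pair}. So \eqref{eq:mix} and the Cauchy--Schwarz inequality give
\[
\Pr\big[\mathcal A,\ \pi(x)\in Q_s(x)\setminus\{x\}\big]\le\sum_{x'\ne x}\big(\alpha_{x'}\gamma_{x'}+\eta\sqrt{\alpha_{x'}\gamma_{x'}}\big)\le\varepsilon+\eta\sqrt K .
\]
Subtracting and using \eqref{eq:const} and~\eqref{eq:pot}, we get $\Phi_{s+1}-\Phi_s\ge p_s/16-2\varepsilon\ge p_b/16-2\varepsilon$. Summing over $s<b$ yields $p_b\le48\varepsilon=3/16$.
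\end{proof}

Let $S'$ consist of those $x\in S$ with $\Pr[|Q_b(x)|\le K]\le1/2$. Claim~\ref{cl:grow} and Markov's inequality give $|S'|\ge|S|/2$. By Claim~\ref{cl:boost}, each $x\in S'$ satisfies $\Pr[|Q_{r-1}(x)|\le K]<\delta/2$. At most $|S|/K=\delta|S|/4$ classes have more than $K$ members, and the members of a class agree on~$\tau$. Therefore
\[
\Ex\,|\{x_\tau\mid x\in S'\}|<\delta|S|/4+\delta|S'|/2\le\delta|S'| .
\]
This contradicts (L2) for~$S'$.
\end{proof}

\subsection{From \CSP{} to \MU{}}

Take an instance of \CSP{} of size~$N$ with $h$ constraints and $\nu$ variables. Compute a complex with $h\le t\le c_0h$ sites, and assign a constraint~$e(i)$ to each site~$i$ so that every constraint is used. Choose a prime~$q$ between $\max(q_0(t),N)$ and twice that number, and apply Lemma~\ref{lem:views}. For each constraint, fix a surjection from $\F_q$ onto its list of allowed pairs. In this way, the payload of a view at~$i$ names a pair allowed by~$e(i)$.

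Let $x\in L_i$, let $y$ and $y'$ be the variables of~$e(i)$, and let $(a,a')$ be the pair named by the payload of~$x$. We create the set
\[
F(i,x)\coloneqq\big\{(\{i,j\},\tau,x|_{ij})\ \big|\ \tau\ni i,\ j\in\tau\setminus\{i\}\big\}\ \cup\ \{(y,a),(y',a')\}.
\]
It has $d$ \emph{link elements} and two \emph{value elements}, so its size is the constant $D\coloneqq d+2$. We ask for $t$ sets whose union has at most $u\coloneqq dt/2+\nu$ elements. The construction takes $f(h)\cdot N^{O(1)}$ time. By (L3), no $L_i$ is empty, so the family has at least $t$ members.

For the forward direction, take a satisfying assignment and choose payloads that name its pairs of values. Let $x^i$ be the view at~$i$ of a labeling given by~(L3). Then $x^i|_{ij}=x^j|_{ij}$ for all $i\ne j$. The sets $F(i,x^i)$ therefore cover $\sum_{i<j}w_{ij}=dt/2$ link elements and $\nu$ value elements.

For the backward direction, take $t$ sets whose union has at most $u$ elements. Let $S_i\subseteq L_i$ be the views chosen at~$i$, put $s_i\coloneqq|S_i|$, and let $z$ be the number of sites with $s_i=0$. Since $\sum_is_i=t$, we have $z=\sum_i\max(s_i-1,0)$. For each $\ell\ge2$, the set $X_\ell\coloneqq\{i\mid s_i\ge\ell\}$ has at most $t/2$ members. So \eqref{eq:cheeger} gives
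\begin{equation}\label{eq:variation}
\sum_{i<j}w_{ij}\,|s_i-s_j|\ \ge\ \sum_{\ell\ge2}\ \sum_{i\in X_\ell,\;j\notin X_\ell}w_{ij}\ \ge\ \frac d4\sum_{\ell\ge2}|X_\ell|\ =\ \frac{dz}4 .
\end{equation}
By Lemma~\ref{lem:lossless} and~\eqref{eq:variation}, the number of link elements in the union is at least
\begin{align*}
\sum_{i<j}w_{ij}\max\big(\big|S_i|_{ij}\big|,\big|S_j|_{ij}\big|\big)
&\ge\sum_{i<j}w_{ij}\max(s_i,s_j)-\frac{dz}{16}\\
&=\frac{dt}2+\frac12\sum_{i<j}w_{ij}\,|s_i-s_j|-\frac{dz}{16}\ \ge\ \frac{dt}2+\frac{dz}{16}.
\end{align*}
At most $z$ constraints have no chosen view, so the union has at least $\nu-2z$ value elements. Its size is thus at least $u+(d/16-2)z$. As $d>32$, we conclude that $z=0$. Hence every constraint contributes an allowed pair, and the union has at most $\nu$ value elements. Each variable therefore occurs with exactly one value, and these values satisfy all constraints.

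\subsection{From \MU{} to \SES{}}

Take a family of at least $t$ sets, each of size~$D$, and a bound~$u$. Build a bipartite graph with one vertex per element and $D^2$ vertices per set, each adjacent to the $D$ elements of its set. We ask for $D^3t$ edges with at most $D^2t+u$ endpoints.

For the forward direction, take all edges at the copies of the $t$ chosen sets.

For the backward direction, take $D^3t$ such edges. They touch $D^2t+s$ set vertices for some $s\ge0$, and hence at most $u-s$ elements. Of the edges at these set vertices, exactly $Ds$ are not chosen. So at least $D^2t-Ds$ set vertices have all their edges chosen. They represent at least $t-s/D$ different sets, all contained in the touched elements. If these are fewer than~$t$, we add at most $s/D$ arbitrary sets, which bring at most $s$ new elements. In either case we obtain $t$ sets whose union has at most $u$ elements.

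\subsection{From \SES{} to \CC{}}

Take a graph $G=(U,E)$ and integers $t$ and~$u$. We may assume $|E|\ge t$ and $2\le u<2t$, since the answer is immediate otherwise. Set $\beta\coloneqq4t$ and $k\coloneqq2|E|-2t+u$. We create an alternative for each vertex and two alternatives $e^1,e^2$, called \emph{copies}, for each edge~$e$. For each copy~$e^\ell$ and each endpoint~$a$ of~$e$, we create a voter~$v$ and a set $B_v$ of $\beta$ new \emph{blocker} alternatives, with
\[
v\colon\ e^\ell\succ a\succ\seq{B_v}\succ\cdots .
\]
Every alternative is the top choice of at most two voters. We say that a copy is \emph{dropped} if both of its voters are assigned to their second choices.

For the forward direction, take $t$ edges with at most $u$ endpoints. Drop their $2t$ copies and assign all other voters to their top choices. The sum of misrepresentations is~$\beta$, and there are at most $k$ winners. If there are fewer, restore the dropped copies one at a time. Each step lowers the sum and raises the number of winners by at most one, and the process ends with $2|E|\ge k$ winners. So at some point there are exactly $k$ winners.

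For the backward direction, take an assignment with $k$ winners and $\rho(\omega)\le\beta$. Every voter is assigned to one of her first two choices or to one of her own blockers. Suppose that $p$ copies are dropped and that their edges have $p'$ endpoints in total. Then $p\le2t$, and these $p'$ vertices are winners. Every other copy accounts for a further winner, namely itself or a blocker of one of its voters. Hence $k\ge2|E|-p+p'$, that is,
\begin{equation}\label{eq:surplus}
p'\le u-(2t-p).
\end{equation}
The dropped copies belong to at least $p/2$ edges. If these are fewer than~$t$, we add at most $t-p/2$ arbitrary edges, which bring at most $2t-p$ new endpoints. By~\eqref{eq:surplus}, in either case we obtain $t$ edges with at most $u$ endpoints. This proves Theorem~\ref{thm:cc}.

\medskip
The same count gives the linear reduction to \HS{} needed for Corollary~\ref{cor:eth}. Put the $2|E|$ copies on the left. On the right, put $U$ and $2t-u-1$ new vertices. Join each copy to the endpoints of its edge and to all new vertices, and set the size bound to~$2t$. A nonempty set of $p\le2t$ copies with $p'$ endpoints has fewer than $p$ neighbors exactly when \eqref{eq:surplus} holds. As we just saw, such a set yields $t$ edges with at most $u$ endpoints. Conversely, the $2t$ copies of such edges satisfy~\eqref{eq:surplus}.

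\section{Proof for Theorem~\ref{thm:monroe}}

By Lemma~\ref{lem:upper}, it remains to reduce \CSP{} to \MON{}. Here the quota selects one pair per constraint, and we do not need Construction~\ref{con:views}.

We first make every variable occur in exactly three constraints, by a standard transformation. Duplicate every constraint. Then give each occurrence of a variable its own copy of the variable, and join these copies by a cycle of equality constraints; for two copies, the cycle consists of two parallel constraints. This multiplies the number of constraints by six. Let the new instance have $h$ constraints and $\nu$ variables, so that $3\nu=2h$, and let $p$ be the total length of its lists.

Set $\beta\coloneqq3h$ and $k\coloneqq p+\nu$. We create an alternative $(y,a)$ for each variable~$y$ and value~$a$, and an alternative $z_e$ for each constraint~$e$. Every voter~$v$ below has her own set $B_v$ of $\beta$ blockers. For each constraint~$e$ with variables $y$ and~$y'$, we add the following.
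\begin{itemize}
\item[--] Two voters with preference order $z_e\succ\seq{B_v}\succ\cdots$.
\item[--] For each allowed pair $(a,a')$, an alternative $(e,a,a')$ and three voters with preference orders
\begin{align*}
&(e,a,a')\succ z_e\succ\seq{B_v}\succ\cdots,\\
&(e,a,a')\succ(y,a)\succ\seq{B_v}\succ\cdots,\\
&(e,a,a')\succ(y',a')\succ\seq{B_v}\succ\cdots.
\end{align*}
\end{itemize}
There are $n=3p+2h=3k$ voters, so every winner must represent exactly three of them.

For the forward direction, take a satisfying assignment. For each constraint, assign the three voters of the pair that it uses to their second choices. Assign all other voters to their top choices. The winners are the $h$ alternatives~$z_e$, the $p-h$ unused pairs, and one alternative $(y,a)$ per variable. These are $k$ winners with three voters each, and the sum of misrepresentations is $3h=\beta$.

For the backward direction, take a solution~$\omega$. Only one voter gives a blocker rank at most~$\beta$, so no blocker is a winner. Hence the two voters with top choice~$z_e$ are assigned to~$z_e$, and all remaining voters get their first or second choice. The third voter of~$z_e$ has some top choice $(e,a,a')$. At most two voters are left for this alternative, so it is not a winner. Its other two voters are therefore assigned to $(y,a)$ and $(y',a')$. Over all constraints this costs $3h=\beta$, so every other voter gets her top choice.

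Consequently, for each variable~$y$, exactly three voters are assigned to alternatives of the form $(y,\cdot)$, one for each constraint containing~$y$. Since a winner needs three voters, they are all assigned to the same alternative $(y,a)$. Giving $y$ the value~$a$ satisfies all constraints. This proves Theorem~\ref{thm:monroe}.

\end{document}
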